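\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Surveys of a Fixed Sample: What Generalized Survey Propagation Computes in Random $K$-SAT at Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized survey propagation (SP) is shown to describe an individual sample of random $K$-SAT for every $K\ge3$, every clause density and every positive temperature, whether or not replica symmetry is broken. The survey of a site is defined as the distribution of its exact magnetization when about $L$ clauses of the sample are redrawn, where $L$ diverges arbitrarily slowly and is small compared with the number $N$ of sites. Started from a minimizer of the M\'ezard--Parisi functional, SP reproduces these surveys. The error, averaged over sites and samples, vanishes when $N$, the number of levels and the number of iterations tend to infinity in this order. In the same limit, the SP magnetizations are a barycenter of equilibrium configurations, and their mean square error equals the mean overlap minus the smallest overlap. No estimator that is stable under the addition of one clause has a smaller error. The proof uses the recently established M\'ezard--Parisi formula and a variance inequality obtained by differentiating with respect to the number of replicas.
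\end{abstract}

\noindent{\small KEYWORDS: survey propagation, belief propagation, replica symmetry breaking, random $K$-SAT, spin glasses}
\bigskip

Message passing algorithms that come from spin glass theory are meant to be run on one given sample of a disordered system. Survey propagation (SP)~\cite{MP,MZ} is the best known of those that take replica symmetry breaking (RSB) into account. It assigns to each site a distribution, which is supposed to describe how the local magnetization varies among the pure states of that sample. Kabashima~\cite{Kabashima} derived SP and its multi-step generalization from the Bethe free energy of $x$ replicas by continuation in $x$, in order to understand what the solutions found by SP represent. For ensemble averages the theory is now well founded, as the M\'ezard--Parisi formula for the free energy was proved in 2026~\cite{Panchenko,OpenAI}; see also ref.~\cite{FDS} on spin distributions. This does not settle whether the output of SP at a site describes that site. The sample might carry information that is common to all its pure states but is not revealed by any bounded neighborhood. SP would then miss this information while still giving the correct free energy.

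This Letter proves that no such information exists in random $K$-SAT with $K\ge3$ at positive temperature. Generalized SP, with a suitable initial condition and sufficiently many levels and iterations, computes the surveys of the given sample to any prescribed average accuracy. No assumption is made on the clause density or on the type of RSB, and the Hamiltonian is not perturbed. The accuracy of SP as an estimator of the exact marginals is also determined.

To fix the model, let $K\ge3$, $\alpha>0$ and $0<\beta<\infty$. A clause $\mu$ is a list of $K$ sites $l_j\in\{1,\dots,N\}$ and $K$ signs $J_j=\pm1$. Its weight at $\bS\in\{+1,-1\}^N$ is
\begin{equation}
\psi_\mu(\bS)=1-b\prod_{j=1}^K\eta(J_jS_{l_j}),\qquad \eta(s)=\frac{1+s}{2},\quad b=1-e^{-\beta}.
\end{equation}
A sample $G$ consists of a Poisson$(\alpha N)$ number of independent uniform clauses. Write $Z_G=\sum_{\bS}\prod_{\mu\in G}\psi_\mu(\bS)$, let $\langle\cdot\rangle$ be the Gibbs average over independent replicas $\bS^1,\bS^2,\dots$, and let $M_l(G)=\langle S_l\rangle$. Scalar products are normalized as $u\cdot v=N^{-1}\sum_lu_lv_l$, and $\|u\|^2=u\cdot u$.

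In an RSB phase, changing a few clauses is expected to reshuffle the weights of the pure states. This suggests a definition of the survey that does not refer to pure states, in the spirit of the metastate of ref.~\cite{AW}. Let $G^L$ be obtained by deleting each clause of $G$ with probability $L/(\alpha N)$ and adding Poisson$(L)$ new clauses. The \emph{survey of site $l$ in the sample $G$} is
\begin{equation}
\omega_l^L(G)=\text{the conditional law of $M_l(G^L)$ given $G$.}
\end{equation}

The algorithm is defined as follows. Let $D_0=[-1,1]$, and let $D_{j+1}$ be the compact space of probability measures on $D_j$. Fix $r\ge1$ and $0=x_0<x_1<\dots<x_r<x_{r+1}=1$. A \emph{message} is an element $\pi\in D_{r+1}$. It generates a Markov chain $s_{-1}=\pi,s_0,\dots,s_r$, in which $s_i\in D_{r-i}$ is drawn from $s_{i-1}$. The last state $s_r$ is a magnetization. Consider finitely many inputs with independent chains, and continuous functions $Z>0$ and $m\in[-1,1]$ of their magnetizations. Put $X_r=\ln Z$ and $o_r=m$, and for $i=r,\dots,0$ put
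\begin{equation}
X_{i-1}=\frac1{x_i}\ln\E_{i-1}e^{x_iX_i},\qquad
o_{i-1}(\cdot)=\E_{i-1}\!\left[e^{x_i(X_i-X_{i-1})}\one\{o_i\in\cdot\}\right].
\label{rec}
\end{equation}
Here $\E_{i-1}$ is the expectation given the input states at level $i-1$, and the first formula means $X_{-1}=\E X_0$ when $i=0$. We write $f(Z)=X_{-1}$ and call $o_{-1}$ the \emph{output}. Since $x_0=0$, both are affine in each input message.

A \emph{star} is a site together with some clauses whose other sites are inputs. For a star we take
\begin{equation}
Z_{\pm}=\prod_\mu\Big[1-b\,\eta(\pm J_{\mu1})\prod_{j=2}^K\eta(J_{\mu j}m_{\mu j})\Big],\qquad Z=Z_++Z_-,\qquad m=\frac{Z_+-Z_-}{Z}.
\end{equation}
In generalized SP, the message $\pi^{t+1}_{l\to\mu}$ is the output of the star formed by the clauses at $l$ other than $\mu$, with the messages of time $t$ as inputs. The belief $\rho_l^{t+1}$ is defined likewise using all clauses at $l$. For $r=1$ and deterministic $s_0$, this is ordinary SP with RSB parameter $x_1$. The belief $\rho^t_l$ depends only on the initial message and on the ball $B_t(l)$, which consists of the clauses containing a site at distance less than $t$ from $l$. The balls that are not trees form a vanishing fraction, and any convention may be used for them.

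Two properties of eq.~(\ref{rec}) will be used repeatedly. The first is a chain rule. Suppose that $Z=Z'Z''$, where $Z'$ depends on one group of inputs and $Z''$ depends on that group only through a magnetization $m'$. Downward induction on $i$ gives
\begin{equation}
X_i=X_i'+X_i''(o'_i,\text{ other inputs}),
\label{chain}
\end{equation}
and shows that outputs compose in the same way. In particular, iterating SP on a tree gives the output associated with the partition function of the tree and the magnetization of its root.

The second is the representation by a Ruelle cascade $(v_\gamma)_{\gamma\in\mathbb N^r}$ with parameters $x_1,\dots,x_r$ (Chap.~2 of ref.~\cite{book}). Run the chain of each input along the tree with leaves $\mathbb N^r$, with $s_0$ at the root and independent transitions along different edges. A subscript $\gamma$ denotes evaluation at the magnetizations of leaf $\gamma$. Then
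\begin{equation}
f(Z)=\E\ln\sum_\gamma v_\gamma Z_\gamma .
\label{rpc}
\end{equation}
If $\gamma_1,\dots,\gamma_n$ are drawn from $v$, every branching shape has positive probability. The probability that all their branching depths $\gamma_a\wedge\gamma_{a'}$, $a\ne a'$, are at most $i$ is $x_{i+1}^{n-1}$.

The survey predicted by a belief $\rho$ is the law $\nu[\rho]$ of $\sum_\gamma v_\gamma m_\gamma$, where the $m_\gamma$ are generated by $\rho$. For an output we have
\begin{equation}
\nu[o_{-1}]=\text{the law of }\ \frac{\sum_\gamma v_\gamma Z_\gamma m_\gamma}{\sum_\gamma v_\gamma Z_\gamma}.
\label{law}
\end{equation}
This follows by applying eqs.~(\ref{chain}) and (\ref{rpc}) to $Z(1+um)$ and comparing Taylor coefficients in $u$.

The initial message is chosen by a variational principle. Consider a star with Poisson$(K\alpha)$ clauses, and a single clause $\psi$ with $K$ inputs. Let all signs be uniform and all inputs carry $\pi$. The ensemble average of the replicated Bethe functional, with the sign of $\ln Z_G$, is the M\'ezard--Parisi functional
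\begin{equation}
\Phi(\pi)=\E f(Z_{\rm star})-(K-1)\alpha\,\E f(\psi).
\end{equation}
Let $T\pi$ be the average output of this star. The one deep result that we import is Theorem~2.1 of ref.~\cite{Panchenko}, which states for the present model that
\begin{equation}
\Phi_*:=\lim_{N\to\infty}N^{-1}\E\ln Z_G=\inf_{r,\,(x_i),\,\pi}\Phi(\pi).
\label{MPformula}
\end{equation}
It is stated there for deterministic $s_0$. The inequality $\Phi(\pi)\ge\Phi_*$ holds for all messages, as recalled in Appendix~A, so the infimum is the same.

From now on, $x_i=i/(r+1)$ unless stated otherwise. Since $\Phi$ is continuous on $D_{r+1}$, it has a minimizer $\pi_r$. Since the signs are uniform, we may and do take $\pi_r$ symmetric under $m\to-m$. Start SP with all messages equal to $\pi_r$, and write $\nu_l^{r,t}=\nu[\rho_l^t]$. Let $d$ denote the Wasserstein-1 distance. The main result is the following.

\begin{theorem}
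Let $K\ge3$, $\alpha>0$ and $0<\beta<\infty$. If $L=L_N\to\infty$ and $L/N\to0$, then
\[
\lim_{t\to\infty}\limsup_{r\to\infty}\limsup_{N\to\infty}\ \frac1N\sum_{l=1}^N\E\,d\big(\omega_l^L(G),\nu_l^{r,t}(G)\big)=0 .
\]
\end{theorem}

For each tree-shaped ball $B_t(l)$, the mean of $\nu_l^{r,t}$ will be shown to have a limit $m_l^t$ as $r\to\infty$. We call $m^t$ the SP magnetization, and set $m^t_l=0$ for other balls. A sequence of estimators $g(G)\in[-1,1]^N$ is called \emph{stable} if $\E\|g(G+\mu)-g(G)\|^2\to0$ for an independent uniform clause $\mu$.

\begin{theorem}
Let $K\ge3$, $\alpha>0$ and $0<\beta<\infty$. The law of the overlap $\bS^1\cdot\bS^2$ under $\E\langle\cdot\rangle$ has a limit $\kappa$. Let $\bar q$ be its mean and $q_*$ the smallest point of its support.
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there are $n$ and $t_0$ such that, for $t\ge t_0$ and $\bar{\bS}=n^{-1}\sum_{a=1}^n\bS^a$,
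\[
\lim_{c\downarrow0}\limsup_{N\to\infty}\Prob\Big(\big\langle\one\{\|\bar{\bS}-m^t\|^2\le\epsilon\}\big\rangle<c\Big)=0 .
\]
\item[(b)] $\lim_{t\to\infty}\lim_{N\to\infty}\E\|M-m^t\|^2=\bar q-q_*$.
\item[(c)] Every stable estimator satisfies $\liminf_{N}\E\|M-g\|^2\ge\bar q-q_*$. So does every estimator whose coordinates are polynomials of degree $o(N)$ in the clause multiplicities.
\item[(d)] If $\kappa$ is a point mass, there is a law $\xi$ on $[-1,1]$ such that belief propagation (BP), started from independent messages of law $\xi$, gives magnetizations $m^{{\rm BP},t}$ with $\lim_{t}\limsup_N\E\|M-m^{{\rm BP},t}\|^2=0$.
\end{itemize}
\end{theorem}

Part (a) says that the SP magnetization is close to the average of boundedly many equilibrium configurations, with a Gibbs probability that does not vanish with $N$. The proofs start from the following fact, which is established in Appendix~A.

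\begin{lemma}\label{fixed}
$\Phi(\pi_r)\to\Phi_*$ as $r\to\infty$, and $T\pi_r=\pi_r$ for every $r$.
\end{lemma}

The central step is to show that the levels with small $x_i$ contain almost no information beyond the local structure of the sample. This is a form of endogeny in the sense of ref.~\cite{AB}, and it must hold uniformly in $r$. Let $B_t$ be the first $t$ generations of the tree in which each site has Poisson$(K\alpha)$ child clauses with uniform signs, and let $\rho^t$ be the belief at its root. By Lemma~\ref{fixed} and the affine dependence on inputs, $\rho^t$ is a martingale with $\rho^0=\pi_r$. For any finite range of $t$, we can therefore couple the tree with the chain of $\pi_r$ so that $s_0$ has law $\rho^t$ given $B_t$, the later steps of the chain using independent randomness. Put
\begin{equation}
\bar m(s_i)=\E[s_r|s_i],\qquad q_i=\E\,\bar m(s_i)^2,\qquad q^{r,t}=\E\big(\E[s_r|B_t]\big)^2 .
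\end{equation}
Then $q^{r,t}\le q^{r,t+1}\le q_0\le\dots\le q_r$ and $q_i-q^{r,t}=\E\Var(\bar m(s_i)|B_t)$.

\begin{lemma}\label{endo}
For every $\delta>0$ there are $\theta\in(0,1/4)$ and $t_0$ such that $q_{\lfloor\theta(r+1)\rfloor}\le q^{r,t_0}+\delta$ for all sufficiently large $r$.
\end{lemma}

\begin{proof}
The idea is to give a small positive replica number $x$ to the randomness that the ball does not explain. If there is any such randomness, this lowers $\Phi$. Constants $C$ and $O(\cdot)$ depend only on $K,\alpha,\beta$.

Fix $t\ge1$. Give each input of the star and of the clause an independent copy of $(B_t,s_0,\dots,s_r)$. Let $\mathcal D$ consist of the number of clauses, the signs and the balls of the inputs. For $0<x\le1/2$ let $i=i(x)=\lfloor x(r+1)\rfloor$, and define $\Phi_x$ by replacing each $f$ in $\Phi$ with
\[
x^{-1}\ln\E\big[e^{xX_i}\,\big|\,\mathcal D\big].
\]
This is the value of $\Phi$ for the parameters $x<x_{i+1}<\dots<x_r$ and the message whose state at level $0$ is the conditional law of $s_i$ given $B_t$. Hence $\Phi_x\ge\Phi_*$. By eq.~(\ref{rec}), $\Phi_x$ is continuous in $x$, and $\Phi_{0+}=\Phi(\pi_r)$.

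Write $X$ and $Y$ for the functions $X_i$ of the star and of the clause. Their ranges have lengths at most $\beta n_c$ and $\beta$, where $n_c$ is the number of clauses of the star. For a cumulant generating function $\Lambda$ we have $(\Lambda(x)/x)'=x^{-2}\int_0^xs\Lambda''(s)\,ds$. Between grid points, therefore,
\begin{equation}
\frac{d\Phi_x}{dx}=\frac V2+O(x),\qquad V=\E\Var(X|\mathcal D)-(K-1)\alpha\,\E\Var(Y|\mathcal D).
\label{deriv}
\end{equation}

We expand both variances in orthogonal components given $\mathcal D$~\cite{ES}. For $X$, the independent variables are the blocks of $K-1$ inputs that belong to one clause. For $Y$, they are the $K$ inputs. Let $a_n$ and $c_n$ be the expected total squares of the components of order $n$ of $X$ and $Y$, respectively. Let $P_j$ average the $j$th input of $Y$ given its ball $B_t$. Let $P_1^+$ average the first input given $B_{t+1}$, and let $\Delta=1-P_2\cdots P_K$. Counting components and using the symmetry among the inputs gives
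\begin{equation}
K\,\E(\Delta Y)^2=K\sum_{n\ge1}c_n-c_1,\qquad K\,\E(P_1\Delta Y)^2=\sum_{n\ge1}(K-n)c_n .
\label{count}
\end{equation}

Now single out a clause $\mu$ of the star. By eq.~(\ref{chain}), $X=X'_i+Y(o'_i,\text{block }\mu)$, where the primes refer to the star without $\mu$. The part of $X$ that involves block $\mu$ is thus $\Delta Y(o'_i,\cdot)$. When we sum over $\mu$ and take the expectation, we obtain a factor $K\alpha$, and the remaining star is again Poisson. Together with the balls of its inputs, it is a copy of $B_{t+1}$.

By eq.~(\ref{rec}), $o'_i$ would have exactly the conditional law of $s_i$ given $B_{t+1}$ if the input chains were tilted by the exponential of
\[
\sum_{j=1}^ix_j(X'_j-X'_{j-1})=\sum_{j=0}^{i-1}(x_{j+1}-x_j)(X'_i-X'_j).
\]
This sum has modulus at most $x\beta n_c$. Omitting the tilt changes the conditional law by $O(x)$ in mean total variation. Consequently,
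\begin{equation}
\sum_{n\ge1}na_n=K\alpha\,\E(\Delta Y)^2+O(x),\qquad a_1=K\alpha\,\E(P_1^+\Delta Y)^2+O(x).
\label{palm}
\end{equation}
Moreover, $\E(P_1^+\Delta Y)^2\le\E(P_1\Delta Y)^2+e_{i,t}$, where $e_{i,t}=\E(P_1^+Y-P_1Y)^2$. These are squared martingale increments, so $\sum_te_{i,t}\le\beta^2$. We insert eqs.~(\ref{count}) and (\ref{palm}) into the identity
\[
2\sum_{n\ge1}a_n=\sum_{n\ge1}na_n+a_1-\sum_{n\ge3}(n-2)a_n .
\]
The terms $c_1$ and $c_2$ cancel from $V$, and we obtain
\begin{equation}
2V\le-\sum_{n\ge3}(n-2)(a_n+\alpha c_n)+C(e_{i,t}+x)\le-a_3+C(e_{i,t}+x).
\label{negative}
\end{equation}

Next we show that $q_i-q^{r,t}\ge\delta$ implies $a_3\ge c(\delta)>0$, uniformly in $r,i,t$. Consider stars with $\ell+3$ clauses, all with sign $+$ at the center, in which the inputs of the last $\ell$ clauses have empty balls. This event has a positive probability that depends only on $\ell,K,\alpha$. An input with an empty ball has magnetization $0$. Hence
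\begin{equation}
Z=1+\lambda_\ell R_1R_2R_3,\qquad \lambda_\ell=(1-2^{1-K}b)^\ell,\qquad R_\mu=1-b\prod_{j=2}^K\eta(J_{\mu j}m_{\mu j}).
\label{lambda}
\end{equation}
Jensen's inequality gives $\E_i\ln Z\le X\le\ln\E_iZ$. Thus $X$ is within $\lambda_\ell^2/2$ of $\lambda_\ell\bar R_1\bar R_2\bar R_3$, where $\bar R_\mu$ is $R_\mu$ evaluated at the values $\bar m(s_i)$. Since $\E\,\eta(J\bar m)^2\ge1/4$, we have $\E\Var(\bar R_\mu|\mathcal D)\ge\sigma^2:=4^{1-K}b^2\delta$. On this event, the component of $X$ belonging to the first three blocks therefore has $L^2$ norm at least $\lambda_\ell\sigma^3-\lambda_\ell^2/2$. Choosing $\ell$ with $\lambda_\ell\le\sigma^3$ proves the claim.

Suppose finally that $q_{i(\theta)}-q^{r,t_0}>\delta$. By monotonicity, $a_3\ge c(\delta)$ for all $x\in[\theta,2\theta]$ and $1\le t\le t_0$. Integrate eq.~(\ref{deriv}) over $(0,2\theta)$, use eq.~(\ref{negative}), and average over these $t$. The result is
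\[
\Phi_*-\Phi(\pi_r)\le\theta\big(-c(\delta)/4+C/t_0+C\theta\big).
\]
For small $\theta$ and large $t_0$, the right side is a negative number independent of $r$. By Lemma~\ref{fixed}, this is impossible for large $r$.
\end{proof}

The rest of the proof transfers Lemma~\ref{endo} to the sample. Appendix~B shows that SP gives the Gibbs averages over sites with a prescribed neighborhood. Appendix~C uses particular neighborhoods, which occur in $G$ with positive density, to measure overlaps, and proves Theorem~2(a) and (b). Appendix~D shows that a stable vector has almost the same scalar product with almost all equilibrium configurations. Combined with (a), this yields Theorem~1 and the rest of Theorem~2.

Two consequences deserve comment. First, ref.~\cite{Kabashima} leaves open how the RSB parameter should be chosen. For the present model, a fine uniform grid of parameters suffices, and only the initial message needs to be optimized. Second, the surveys depend only on bounded neighborhoods, up to a small average error. For a prescribed accuracy they can be read from a finite table that does not depend on $N$, although the proof gives no bound on its size.

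The relation to earlier work is as follows. BP for random $K$-SAT was justified in the Gibbs uniqueness regime by Montanari and Shah~\cite{MS}. Coja-Oghlan, M\"uller and Ravelomanana~\cite{CMR} justified it for large $K$, $\beta\ge1$ and densities slightly short of the satisfiability threshold, assuming replica symmetry. They also proved that replica symmetry fails near that threshold at low temperature. He, Li and Yang~\cite{HLY} recently treated hard constraints for large $K$, and proved the BP description up to the condensation threshold. For phases with RSB, Coja-Oghlan and Perkins~\cite{CP} decomposed the Gibbs measure into approximate BP fixed points, without a procedure for computing them. For fully connected models, Chen and Tang~\cite{CT} showed that iterative schemes find the magnetizations under overlap concentration, and Sellke~\cite{Sellke} used message passing to reach a point at the smallest overlap of the Parisi measure. Disorder chaos in diluted models was studied by Chen and Panchenko~\cite{CPa} at large connectivity, under changes to a positive fraction of the clauses. Theorem~1 and eq.~(\ref{linear}) give $\E\,M(G)\cdot M(G^L)\to q_*$ however slowly $L$ diverges. Among the tools, the interpolation is that of refs.~\cite{FL,PT}, and Lemma~\ref{thermal} is a form of stochastic stability~\cite{AC}. The failure of replica symmetric solutions at small replica number is familiar from the Sherrington--Kirkpatrick model~\cite{Kondor}.

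In summary, generalized SP started from a minimizer of the M\'ezard--Parisi functional computes the surveys of a fixed sample of random $K$-SAT, for $K\ge3$ at any density and positive temperature, in the limit of Theorem~1. Its magnetizations are asymptotically exact precisely when the overlap concentrates. Otherwise their error is $\bar q-q_*$, which no stable estimator can improve.

Several questions remain. The results identify $\nu[\rho_l^t]$, and not every level of the belief $\rho_l^t$. They do not assert that the iteration converges at a fixed $r$, or from an arbitrary initial message. Zero temperature, and models for which the interpolation inequality is unavailable, are not covered.

\appendix
\numberwithin{equation}{section}

\section{Interpolation and Minimizers}

For a message $\pi$ put $Q^\pi(\gamma_1,\dots,\gamma_n)=\E\prod_{a=1}^n\eta(Jm_{\gamma_a})$, where $J$ is a uniform sign. Let $\Gamma(\pi^1,\dots,\pi^K)=\E f(\psi)$ when input $j$ carries $\pi^j$, and write $\Gamma(\pi)$ when all inputs carry $\pi$. Expanding the logarithm in eq.~(\ref{rpc}) gives
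\begin{equation}
\Gamma(\pi^1,\dots,\pi^K)=-\sum_{n\ge1}\frac{b^n}{n}\,\E\prod_{j=1}^KQ^{\pi^j}(\gamma_1,\dots,\gamma_n),
\label{series}
\end{equation}
where the $\gamma_a$ are drawn from $v$.

We need the bound of refs.~\cite{FL,PT} in the presence of an arbitrary fixed weight $e^{H(\bS)}$. Let $G_1$ consist of Poisson$(\Lambda)$ uniform clauses on a set $U$ of sites. An \emph{external clause} has one uniform site in $U$ and $K-1$ inputs carrying $\pi$. Let $Z^{\rm ext}$ be the partition function of $e^H$ with Poisson$(K\Lambda)$ external clauses. Then, for any parameters $x_i$,
\begin{equation}
\E\ln\sum_{\bS}e^{H(\bS)}\prod_{\mu\in G_1}\psi_\mu(\bS)\le\E f(Z^{\rm ext})-(K-1)\Lambda\,\Gamma(\pi).
\label{interp}
\end{equation}
To see this, give $(\bS,\gamma)$ the weight $v_\gamma e^{H(\bS)}$. Add Poisson numbers of ordinary clauses on $U$, external clauses, and clauses with $K$ inputs, with means $u\Lambda$, $(1-u)K\Lambda$ and $u(K-1)\Lambda$. The derivative in $u$ of the expected logarithm of the partition function is
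\[
-\Lambda\sum_{n\ge1}\frac{b^n}n\,\E\big\langle A^K-KAQ^{K-1}+(K-1)Q^K\big\rangle .
\]
Here the brackets refer to the interpolating system, $Q=Q^\pi(\gamma_1,\dots,\gamma_n)$, and $A$ is the average of $\prod_a\eta(JS_l^a)$ over $l\in U$ and $J$. Since $A,Q\ge0$, the derivative is nonpositive, which proves eq.~(\ref{interp}). Taking $H=0$ and all sites in $U$ gives $\Phi_*\le\Phi(\pi)$.

\begin{proof}[Proof of Lemma~\ref{fixed}]
Take any trial in eq.~(\ref{MPformula}). For large $r$, round its parameters to distinct grid points and insert deterministic steps at the other levels. Since $\Phi$ is continuous in the parameters, $\Phi(\pi_r)\to\Phi_*$.

Let $\pi=\pi_r$ and $\zeta=T\pi-\pi$, and differentiate $\Phi(\pi+u\zeta)$ at $u=0$. In the star term, one input of one clause carries $\zeta$. Split off that clause by eq.~(\ref{chain}). As $\zeta$ has mass zero, the derivative is $K(K-1)\alpha\,\Gamma(T\pi,\zeta,\pi,\dots,\pi)$. Subtracting the derivative of the clause term and using eq.~(\ref{series}), we obtain
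\[
\frac{d}{du}\Phi(\pi+u\zeta)\Big|_{u=0}=-K(K-1)\alpha\sum_{n\ge1}\frac{b^n}n\,\E\big[(Q^{T\pi}-Q^\pi)^2(Q^\pi)^{K-2}\big].
\]
By minimality, every term vanishes.

Let $\mathcal F_0$ consist of the functions $\eta^n$, $n\ge1$, on $D_0$. Let $\mathcal F_{j+1}$ consist of the nonempty finite products of functions $s\mapsto\int F\,ds$ with $F\in\mathcal F_j$. By induction and the Stone--Weierstrass theorem, $\mathcal F_j\cup\{1\}$ spans a dense subspace of $C(D_j)$. Also by induction, each $F\in\mathcal F_j$ is positive except at the single point of $D_j$ that gives $m=-1$ surely. For a symmetric message, the values of $Q$ on the branching shapes are exactly the integrals of the functions in $\mathcal F_r$. Both $\pi$ and $T\pi$ are symmetric, so $Q^\pi>0$. Every shape has positive probability, and hence $Q^{T\pi}=Q^\pi$ on all shapes. It follows that $T\pi=\pi$.
\end{proof}

\section{Local Averages in the Gibbs Measure}

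A \emph{pattern} $\tau$ is a finite rooted tree of signed clauses. Some of its leaves, other than the root, are declared \emph{open}. The other $n_\tau$ sites are \emph{closed}. An \emph{occurrence} of $\tau$ is an injective embedding into $G$, disregarding the order within clauses, in which the closed sites belong to no further clauses. The number of occurrences with a given root is bounded by a constant. By local convergence to the Poisson tree, their total number divided by $N$ converges in probability to some $p_\tau>0$.

Let $m_r(\tau)$ be the mean of $\nu[\rho]$, where $\rho$ is the output of $\tau$ with $\pi_r$ at the open sites. Let $A_\tau(\bS)=N^{-1}\sum S_{\rm root}$, the sum being over occurrences.

\begin{lemma}\label{local}
The limit $m(\tau)=\lim_rm_r(\tau)$ exists, and $\E\langle|A_\tau-p_\tau m(\tau)|\rangle\to0$.
\end{lemma}

\begin{proof}
Mark each site independently with a small probability $w$. Let $G_0$ consist of the clauses that contain a marked site. In the local limit of $G_0$, a marked site has on average $O(w)$ marked and $O(1)$ unmarked children, while an unmarked site has $O(w)$ children. We fix $w$ so small that the component $\mathcal C$ of the root has $\E|\mathcal C|<\infty$.

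Define $A'$ like $A_\tau$, counting only the occurrences whose closed sites are all marked. This function of $\bS$ is determined by $G_0$ and the marks. Condition on these, and apply eq.~(\ref{interp}) with $\pi=\pi_r$, with $U$ the unmarked sites, and with $e^H=e^{hNA'}\prod_{\mu\in G_0}\psi_\mu$. The function $f$ is additive over the components of $G_0$. The contribution of a component is at most a constant times its number of sites and clauses. Local convergence therefore gives
\begin{equation}
\Phi_*+\limsup_N\frac1N\E\ln\langle e^{hNA'}\rangle\le\Psi(h)-(K-1)\alpha(1-w)^K\Gamma(\pi_r),\qquad\Psi(h)=\E\frac{f(Z_{\mathcal C})}{|\mathcal C|}.
\label{Psi}
\end{equation}
Here $Z_{\mathcal C}$ includes the field $h$ and Poisson$(K\alpha(1-w)^{K-1})$ external clauses at each unmarked site.

Let $h=0$, and run SP exactly on the finite tree $\mathcal C$. Each site, marked or not, has Poisson$(K\alpha)$ child clauses when external clauses are included. If a branch is cut at any depth and $\pi_r$ is placed at the cut, its average output is therefore $\pi_r$, because $T\pi_r=\pi_r$. Branches are finite, so every message has average $\pi_r$, even given the mark of the site that sends it.

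Let $f_l$ and $f_\mu$ be the values of $f$ for the star at $l$ and for the clause $\mu\in G_0$, with these messages as inputs. Let $Z_{j\to\mu}$ be the partition function of the branch from $j$ to $\mu$. By eq.~(\ref{chain}),
\[
f(Z_{\mathcal C})=f_l+\sum_{\mu\ni l}\sum_{j\in\mu\setminus l}f(Z_{j\to\mu})=f_\mu+\sum_{j\in\mu}f(Z_{j\to\mu})
\]
for each $l$ and each $\mu$ in $\mathcal C$. The number of sites of $\mathcal C$ exceeds $K-1$ times its number of clauses by one. Hence $f(Z_{\mathcal C})=\sum_lf_l-(K-1)\sum_\mu f_\mu$. The inputs of each term are independent given the marks, and each has average $\pi_r$. Thus
\[
\Psi(0)=\E f(Z_{\rm star})-(K-1)\alpha\big(1-(1-w)^K\big)\Gamma(\pi_r),
\]
and the right side of eq.~(\ref{Psi}) at $h=0$ equals $\Phi(\pi_r)$.

By eqs.~(\ref{rpc}) and (\ref{law}), the derivative of $f(Z_{\mathcal C})$ at $h=0$ is the sum of the mean SP magnetizations at the roots of the counted occurrences. The branches at their open sites are independent, with average output $\pi_r$. Hence $\Psi'(0)=w^{n_\tau}p_\tau m_r(\tau)$. The second derivative of $f(Z_{\mathcal C})$ is an expected variance of size $O(|\mathcal C|^2)$, so $|\Psi''|\le C$. Here and below, $C$ depends on $\tau$ and $w$ but not on $r$. With $\epsilon_r=\Phi(\pi_r)-\Phi_*+1/r$, we conclude that
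\[
\limsup_N\frac1N\E\ln\big\langle e^{hN(A'-\Psi'(0))}\big\rangle\le\epsilon_r+Ch^2 .
\]

The logarithm has variance $O(N)$ by the Efron--Stein and Poisson Poincar\'e inequalities. Indeed, changing one clause or one mark changes it by at most a constant times the size of a ball of fixed radius. Markov's inequality under the Gibbs measure, with $h=\pm\sqrt{\epsilon_r}$, now gives $|A'-\Psi'(0)|\le C\sqrt{\epsilon_r}$ with probability tending to one.

The marks are independent of $(G,\bS)$, and an occurrence shares closed sites with boundedly many others. Therefore $A'-w^{n_\tau}A_\tau\to0$ in $L^2$. For each $r$, it follows that $|A_\tau-p_\tau m_r(\tau)|\le C\sqrt{\epsilon_r}$ with probability tending to one. Since $\epsilon_r\to0$, both assertions follow.
\end{proof}

A tree-shaped ball $B_t$ is a pattern whose open sites are those at distance $t$. The limit $m^t_l=m(B_t(l))$ therefore exists. Put $q^t=\E\,m(B_t)^2=\lim_rq^{r,t}$, which increases to a limit $q^\infty$. Summing Lemma~\ref{local} over the types of balls gives
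\begin{equation}
\|m^t\|^2\to q^t,\qquad\bS\cdot m^t\to q^t\qquad\text{in probability under }\E\langle\cdot\rangle .
\label{linear}
\end{equation}

\section{Overlaps and the Barycenter}

Let $G+\tau$ be obtained by adding the pattern $\tau$ to $G$, with new closed sites and with the open sites placed at independent uniform sites of $G$. Let $G'$ be a sample on $N+n_\tau$ sites. For bounded functions $F$ that do not depend on the labeling of the sites, the Mecke formula~\cite{LP} gives
\begin{equation}
\frac1N\E\sum_{\text{occurrences in }G'}F(G',\text{root})=p_\tau\,\E F(G+\tau,\text{root})+o(1).
\label{mecke}
\end{equation}
Indeed, after an occurrence is removed, the remaining $N$ sites carry Poisson$(\alpha N+O(1))$ uniform clauses. This law is within $o(1)$ of that of $G$ in total variation.

Let $W_N$ be functions of a formula, independent of the labeling, with values in $[0,1]$. Call them \emph{insensitive} if, for every $\tau$, $W_N(G+\tau)-W_N(G)\to0$ uniformly over formulas on $N$ sites and placements of the open sites. For random variables $\Xi_N$, write $\Xi_N\leadsto u$ if $\E[W_N(G)(\Xi_N-u)]\to0$ for all insensitive $W_N$. This relation is preserved by linear combinations and uniform limits. Lemma~\ref{local}, multiplied by $W_N(G')$, and eq.~(\ref{mecke}) give
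\begin{equation}
\langle S_{\rm root}\rangle_{G+\tau}\leadsto m(\tau).
\label{cavity}
\end{equation}

We shall twice use the following fact. If the numbers $u_\ell\in(-1,1)$ are distinct and tend to $0$, then $1$ and the functions $1/(1+u_\ell z)$ span a dense subspace of $C[-1,1]$. Indeed, a signed measure that annihilates them has an analytic transform vanishing at every $u_\ell$, so all its moments vanish.

A \emph{pendant clause} at a site has sign $+$ there, and its other sites are closed leaves. Having $\ell$ pendant clauses multiplies the relative weight of the value $+1$ by the factor $\lambda_\ell$ of eq.~(\ref{lambda}). Consider a pattern whose root has $\ell$ pendant clauses and $p$ further clauses, all with sign $+$ at the root. The $j$th further clause contains one open site $l_j$ with sign $J_j$, one closed site of sign $+$ that has $\ell_j$ pendant clauses, and $K-3$ closed leaves. This is where $K\ge3$ is used. Summing over the closed sites gives
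\[
\frac{1+\langle S_{\rm root}\rangle_{G+\tau}}2=\frac{\lambda_\ell z}{1+\lambda_\ell z},\qquad
z=\Big\langle\prod_{j=1}^p\big(1-b_j\eta(J_jS_{l_j})\big)\Big\rangle_G,\qquad
b_j=\frac{2^{3-K}b\,\lambda_{\ell_j}}{1+\lambda_{\ell_j}}.
\]
By eq.~(\ref{law}), $(1+m_r(\tau))/2$ is the expectation of the same function of
\[
z_r=\sum_\gamma v_\gamma\prod_{j=1}^p\big(1-b_j\eta(J_jm^j_\gamma)\big),
\]
where the $m^j$ are independent inputs carrying $\pi_r$. Varying $\ell$ in eq.~(\ref{cavity}) and using density, we find that $\lim_r\E z_r^n$ exists and that $z^n\leadsto\lim_r\E z_r^n$ for every $n$.

The average of $z^n$ over the sites $l_j$ and the signs $J_j$ is
\[
\Big\langle\prod_{j=1}^p\frac1{2N}\sum_{l,J}\prod_{a=1}^n\big(1-b_j\eta(JS_l^a)\big)\Big\rangle .
\]
This is a polynomial of degree at most $n$ in each $b_j$, and each $b_j$ can take infinitely many values. Its coefficients are thus fixed linear combinations of available values. The coefficient of $\prod_jb_j^2$ is $\langle[\frac14\sum_{a<a'}(1+\bS^a\cdot\bS^{a'})]^p\rangle$. The same calculation for $\E z_r^n$ replaces $\bS^a\cdot\bS^{a'}$ by $q_{\gamma_a\wedge\gamma_{a'}}$. Since $p$ is arbitrary, the law of
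\[
\frac1n+\frac1{n^2}\sum_{a\ne a'}q_{\gamma_a\wedge\gamma_{a'}}
\]
has a limit $\kappa_n$ as $r\to\infty$, and for every continuous $\phi$,
\begin{equation}
\big\langle\phi(\|\bar{\bS}\|^2)\big\rangle\leadsto\int\phi\,d\kappa_n .
\label{norm}
\end{equation}

Taking $n=2$ and $W_N=1$ shows that the overlap has a limit law $\kappa$, which is also the limit law of $q_{\gamma_1\wedge\gamma_2}$. Since $q_i\ge q^{r,t}$ for all $i$ and $t$, its support lies in $[q^\infty,1]$. By Lemma~\ref{endo}, for large $r$ all the $q_{\gamma_a\wedge\gamma_{a'}}$ are at most $q^\infty+2\delta$ with probability at least $\theta^{n-1}$. Therefore
\begin{equation}
q_*=q^\infty,\qquad\kappa_n\big([0,q_*+2\delta+1/n]\big)\ge\theta^{n-1}.
\label{bottom}
\end{equation}
Equation~(\ref{linear}) gives $\E\|M-m^t\|^2\to\bar q-q^t$, which proves Theorem~2(b).

For part (a), let $\delta=\epsilon/6$ and $n\ge\max(2,1/\delta)$. Choose a Lipschitz function $\phi$ with values in $[0,1]$ that equals $1$ below $q_*+3\delta$ and $0$ above $q_*+4\delta$. Put $y(G)=\langle\phi(\|\bar{\bS}\|^2)\rangle$. We claim that
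\begin{equation}
\lim_{c\downarrow0}\limsup_N\Prob(y<c)=0 .
\label{tight}
\end{equation}
Otherwise there are increasing sizes $N_j\ge j$ at which $\Prob(y<1/j)$ stays bounded away from zero. Put
\[
W_{N_j}=-\frac{\ln\max(y,1/j)}{\ln j}\qquad(j\ge2),
\]
and $W_N=0$ for other $N$. Adding a pattern changes the Gibbs measure of the old spins by a bounded factor, and changes $\|\bar{\bS}\|^2$ by $O(1/N)$. It thus changes $\max(y,1/j)$ by a bounded factor, so $W_N$ is insensitive. Now $\E W_{N_j}$ stays bounded away from zero, whereas $\E[W_{N_j}y]\le1/\ln j\to0$. This contradicts eqs.~(\ref{norm}) and (\ref{bottom}), and proves eq.~(\ref{tight}).

Choose $t_0$ with $q^{t_0}\ge q_*-\delta$. By eq.~(\ref{linear}), $\|\bar{\bS}-m^t\|^2=\|\bar{\bS}\|^2-q^t+o(1)$ in probability. For $t\ge t_0$, the event $\|\bar{\bS}-m^t\|^2\le6\delta$ therefore has Gibbs probability at least $y-o(1)$. This proves Theorem~2(a).

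\section{Stable Estimators and Surveys}

We first describe how a single clause can act as a weak field. Fix $\ell\ge2$. Let $\mathcal I(G)$ be the set of sites whose component consists of exactly $\ell$ clauses pendant at that site. The fraction of such sites converges in probability to some $p>0$, and adding a clause changes $\mathcal I$ at boundedly many sites. For a clause $\mu$ put
\[
\chi(G,\mu)=\one\{l_2,\dots,l_K\in\mathcal I(G),\ J_2=\dots=J_K=+1\}.
\]
If $\chi=1$, the $K$ sites of a uniform $\mu$ lie in distinct components, except with probability $O(1/N)$. After summing over the $K-1$ small components, adding $\mu$ multiplies the weight of the other spins by
\begin{equation}
1-b'\eta(J_1S_{l_1}),\qquad b'=b\Big(\frac{\lambda_\ell}{1+\lambda_\ell}\Big)^{K-1}.
\label{weak}
\end{equation}
The strength $b'$ tends to zero as $\ell\to\infty$.

\begin{lemma}\label{thermal}
If $g$ is stable, then $\E\langle(g\cdot\bS-g\cdot M)^2\rangle\to0$.
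\end{lemma}

\begin{proof}
Put $F(G,\mu)=J_1g_{l_1}(G)\chi(G,\mu)$ and $\Sigma=\sum_{\mu\in G}F(G-\mu,\mu)$. The average of $F(G,\mu)$ over $\mu$ is zero. For independent uniform clauses $\mu,\mu'$, stability gives $\E|F(G+\mu',\mu)-F(G,\mu)|\to0$. By the Mecke formula,
\[
\E\Sigma^2=\alpha N\,\E F^2+(\alpha N)^2\,\E\big[F(G+\mu',\mu)F(G+\mu,\mu')\big]=o(N^2).
\]
With $\Theta(G)=g(G)\cdot M(G)$, it follows that
\[
\E[F(G,\mu)\Theta(G+\mu)]=\frac{\E[\Theta\Sigma]}{\alpha N}\to0 .
\]
By stability we may replace $\Theta(G+\mu)$ with $g(G)\cdot M(G+\mu)$. By eq.~(\ref{weak}), on the relevant event this equals
\[
\Theta(G)-\tfrac12b'J_1\Cov(g\cdot\bS,S_{l_1})+O(b'^2)+o(1).
\]
Here the covariance is under the Gibbs measure of $G$, and the constant in $O(b'^2)$ is absolute. The term $\Theta(G)$ contributes nothing, because $F$ has average zero. Averaging over $\mu$ and dividing by $(p/2)^{K-1}b'/2$ gives $\limsup_N\E\Var(g\cdot\bS)\le Cb'$. Now let $\ell\to\infty$.
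\end{proof}

Take $\epsilon$, $n$ and $t\ge t_0$ as in Theorem~2(a). By that result and Lemma~\ref{thermal}, with probability tending to one there is an $n$-tuple for which $\|\bar{\bS}-m^t\|^2\le\epsilon$ and all the $g\cdot\bS^a$ are within $o(1)$ of $g\cdot M$. Hence there are numbers $\epsilon_t\to0$ such that
\begin{equation}
\limsup_N\E\,|g\cdot(M-m^t)|\le\epsilon_t\qquad\text{for every stable }g .
\label{orth}
\end{equation}

\begin{proof}[Proof of Theorem 2(c)]
We have $\|M-g\|^2\ge\|M-m^t\|^2-2(g-m^t)\cdot(M-m^t)$. Equations~(\ref{linear}) and (\ref{orth}), together with part (b), give the bound for stable $g$.

For polynomials, recall the Poisson chaos expansion $g=\sum_jg^{(j)}$~\cite{LP}, which satisfies
\begin{equation}
\alpha N\,\E\|g(G+\mu)-g(G)\|^2=\sum_jj\,\E\|g^{(j)}\|^2 .
\label{chaos}
\end{equation}
A polynomial has no terms beyond its degree. We may assume that $\E\|g\|^2$ is bounded, since otherwise the error is large. For degree $o(N)$, eq.~(\ref{chaos}) shows that the truncation of $g$ to $[-1,1]^N$ is stable. Truncation does not increase the error.
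\end{proof}

\begin{proof}[Proof of Theorem 1]
For $J_1=+1$, the factor (\ref{weak}) is proportional to $1+u_\ell S_{l_1}$, where $u_\ell=-b'/(2-b')$. It changes the magnetization $m$ at $l_1$ into
\[
\phi_\ell(m)=\frac{m+u_\ell}{1+u_\ell m}.
\]
By eq.~(\ref{law}), $\int\phi_\ell\,d\nu_l^{r,t}=m_r(\tau)$, where $\tau$ is $B_t(l)$ with this clause and its small components attached. The functions $1$ and $\phi_\ell$ span a dense subspace of $C[-1,1]$. Lemma~\ref{local} therefore shows that $\nu_l^{r,t}$ has a weak limit $\nu_l^t$ for each tree-shaped ball. By bounded convergence, it suffices to prove the theorem for $\nu_l^t$.

Let $t\ge3$. For a continuous function $\phi$, define the vector $E^\phi$ by $E^\phi_l=\phi(M_l)-\int\phi\,d\nu_l^t$. We claim that there are numbers $\epsilon_t(\phi)\to0$ such that
\begin{equation}
\limsup_N|\E\,g\cdot E^\phi|\le\epsilon_t(\phi)\qquad\text{for every stable }g.
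\label{orth2}
\end{equation}
By density it is enough to treat $\phi=\phi_\ell$. Put
\[
g'_l(G)=\sum_{\mu\in G:\ l_1=l,\ J_1=+1}g_l(G-\mu)\,\chi(G-\mu,\mu).
\]
The Mecke formula and the stability of $g$ give $N^{-1}\sum_l\E|g'_l(G+\mu')-g'_l(G)|\to0$. The truncation of $g'$ at any level $R$, divided by $R$, is therefore stable. Since $|g'_l|$ is at most the degree of $l$, the truncation error tends to zero in mean as $R\to\infty$, uniformly in $g$ and $N$. By eq.~(\ref{orth}), $\limsup_N|\E\,g'\cdot(M-m^t)|$ thus tends to zero as $t\to\infty$, uniformly in $g$. On the other hand, the Mecke formula gives
\begin{align*}
\E\,g'\cdot(M-m^t)&=\alpha\,\E\Big[\one\{J_1=+1\}\,\chi(G,\mu)\,g_{l_1}(G)\,(M_{l_1}-m^t_{l_1})(G+\mu)\Big]\\
&=\alpha\,2^{-K}p^{K-1}\,\E\,g\cdot E^{\phi_\ell}+o(1).
\end{align*}
The last step uses $t\ge3$, which ensures that all sites of the small components are closed in $B_t(l_1)$. This proves eq.~(\ref{orth2}).

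Let $(\Pi F)(G)=\E[F(G^L)|G]$. This operator is self-adjoint, and it multiplies the $j$th chaos by $(1-L/(\alpha N))^j$~\cite{LP}. If $F$ takes values in $[-1,1]^N$, eq.~(\ref{chaos}) gives
\[
\E\|\Pi F(G+\mu)-\Pi F(G)\|^2\le\sup_{j}\frac{j}{\alpha N}\,e^{-2jL/(\alpha N)}\le\frac1L ,
\]
so $\Pi F$ is stable. Let $|\phi|\le1/2$, and apply eq.~(\ref{orth2}) to $g=\Pi^2E^\phi$. We obtain
\[
\limsup_N\E\|\Pi E^\phi\|^2\le\epsilon_t(\phi).
\]
Since $L/N\to0$, the ball $B_t(l)$ is the same in $G$ and $G^L$ with probability tending to one. Hence
\[
(\Pi E^\phi)_l=\int\phi\,d\omega_l^L-\int\phi\,d\nu_l^t+o(1)
\]
in mean square. The $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$ form a compact set. Applying the last two displays to a finite net of this set, and letting $t\to\infty$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 2(d)]
Let $\xi$ be the law of the limit of the bounded martingale $m(B_t)$. Since $\bar q=q_*$, part (b) shows that the empirical law of the $M_l$ converges to $\xi$ in probability.

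The Gibbs variance of $\bS^1\cdot\bS^2$ is at least $N^{-2}\sum_{l,j}\Cov(S_l,S_j)^2$. The largest eigenvalue of the covariance matrix is therefore $o(N)$ in probability. Consequently $N^{-1}\sum_l\Cov(S_l,F)^2\to0$, uniformly over functions $|F(\bS)|\le1$. By induction, the joint Gibbs law of any fixed number of uniformly chosen spins is asymptotically a product.

For a ball $\tau$, it follows that $\langle S_{\rm root}\rangle_{G+\tau}$ converges in law to the BP magnetization of $\tau$ with independent inputs of law $\xi$. Equation~(\ref{mecke}), summed over the types of balls, then gives
\[
\lim_N\E\|m^{{\rm BP},t}-m^t\|^2=\lim_N\E\|M-m^t\|^2=\bar q-q^t .
\]
The right side tends to zero as $t\to\infty$, and the triangle inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{MP} M. M\'ezard and G. Parisi: Eur. Phys. J. B \textbf{20} (2001) 217.
\bibitem{MZ} M. M\'ezard and R. Zecchina: Phys. Rev. E \textbf{66} (2002) 056126.
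\bibitem{Kabashima} Y. Kabashima: \emph{Replicated Bethe free energy: a variational principle behind survey propagation}, J. Phys. Soc. Jpn. \textbf{74} (2005) 2133.
\bibitem{Panchenko} D. Panchenko: \emph{The M\'ezard--Parisi formula}, arXiv:2610.39545.
\bibitem{OpenAI} OpenAI: \emph{The M\'ezard--Parisi formula for diluted spin glasses}, preprint (2026), github.com/openai/math.
\bibitem{FDS} \emph{The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities}, arXiv:2612.20232.
\bibitem{AW} M. Aizenman and J. Wehr: Commun. Math. Phys. \textbf{130} (1990) 489.
\bibitem{book} D. Panchenko: \emph{The Sherrington--Kirkpatrick Model} (Springer, New York, 2013).
\bibitem{AB} D. Aldous and A. Bandyopadhyay: Ann. Appl. Probab. \textbf{15} (2005) 1047.
\bibitem{ES} B. Efron and C. Stein: Ann. Statist. \textbf{9} (1981) 586.
\bibitem{MS} A. Montanari and D. Shah: \emph{Counting good truth assignments of random $k$-SAT formulae}, Proc. SODA (2007).
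\bibitem{CMR} A. Coja-Oghlan, N. M\"uller and J. B. Ravelomanana: \emph{Belief propagation on the random $k$-SAT model}, arXiv:2011.02303.
\bibitem{HLY} K. He, Z. Li and K. Yang: \emph{Condensation and counting in random $k$-SAT}, arXiv:2612.43793.
\bibitem{CP} A. Coja-Oghlan and W. Perkins: \emph{Bethe states of random factor graphs}, arXiv:1709.03827.
\bibitem{CT} W.-K. Chen and S. Tang: Commun. Math. Phys. \textbf{386} (2021) 1209.
\bibitem{Sellke} M. Sellke: \emph{Optimizing mean field spin glasses with external field}, Electron. J. Probab. \textbf{29} (2024).
\bibitem{CPa} W.-K. Chen and D. Panchenko: Ann. Appl. Probab. \textbf{28} (2018) 1356.
\bibitem{FL} S. Franz and M. Leone: J. Stat. Phys. \textbf{111} (2003) 535.
\bibitem{PT} D. Panchenko and M. Talagrand: Probab. Theory Relat. Fields \textbf{130} (2004) 319.
\bibitem{AC} M. Aizenman and P. Contucci: J. Stat. Phys. \textbf{92} (1998) 765.
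\bibitem{Kondor} I. Kondor: J. Phys. A \textbf{16} (1983) L127.
\bibitem{LP} G. Last and M. Penrose: \emph{Lectures on the Poisson Process} (Cambridge University Press, Cambridge, 2017), Chaps.~4, 18 and 20.
\end{thebibliography}

\end{document}
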